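\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}
\newcommand{\Wh}{\widehat W}

\title{Paradoxes of Sequential Voting That No Voting Order Avoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the paradoxes of strategic sequential voting can be avoided by choosing the order of the voters. The setting is plurality voting (with abstentions) and approval voting, under complete information and deterministic tie-breaking. With at most four alternatives, some order always elects the Condorcet winner. With six alternatives there may be no such order. For every $n\ge 9$ there is an election with $n$ voters and $O(n\log n)$ alternatives whose Condorcet winner, of margin one or two, is rejected in all $n!$ orders under both rules. To have it rejected in all but an $\varepsilon$ fraction of the orders, a number of alternatives that depends only on $\varepsilon$ is enough. If $n$ is divisible by five and the number of alternatives is unrestricted, the rejected Condorcet winner can win each of its pairwise contests with $60\%$ of the voters, while in every order the elected alternative loses a pairwise contest by at least $n-1$ voters to one.
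\end{abstract}

\section{Introduction}
In a roll-call vote each member sees the ballots already cast and can anticipate the responses of those who are still to vote. If preferences are strict and commonly known, all subgame perfect equilibria (SPE) of this game elect the same alternative. Babichenko, Dean and Tennenholtz~\cite{BDT} showed that this alternative can be a poor choice even in a very small committee. A Condorcet winner may lose, and a Condorcet loser or a Pareto dominated alternative may win.

Their examples specify an order of the voters together with the preferences, and they make essential use of it. In a typical one, an early voter sets up a threat, a late voter is ready to carry it out, and the voters in between give way. This suggests a remedy that leaves the voting rule untouched. The committee could draw the order by lot, or it could let a chair who knows the preferences choose the order. Does a random order make the Condorcet winner likely to win? Is there always at least one order in which it wins?

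We show that the second question has a positive answer for up to four alternatives, which is the range of the examples in~\cite{BDT}, provided that ties are broken deterministically. In general both answers are negative. A single profile can produce the paradox in all orders at once.

\subsection{Related work}
We use the model of~\cite{BDT}. That paper treats plurality and approval voting, with deterministic or uniform tie-breaking, and looks for the least number of alternatives at which each paradox appears in \emph{some} order. Earlier, Desmedt and Elkind~\cite{DE} showed that sequential plurality voting with a small voting cost can reject a Condorcet winner, and that a voter may gain by supporting his worst alternative. Elkind~\cite{E} recently proved that finding the winners in a restricted-ballot variant of their model is PSPACE-complete.

Xia and Conitzer~\cite{XC} obtained paradoxes for all rules of low domination index. In their profiles almost all voters rank the elected alternative in one of the last two places. Here too the order is part of the example. We know of no earlier result in which a Condorcet winner loses in every order of the voters.

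Other work studies voters who choose when to vote~\cite{GHD}, or a chair who orders the \emph{alternatives} in a sequence of binary votes~\cite{BG}. These are different games from ours.

Our construction uses clones, a notion due to Tideman~\cite{T}. The last column of Table~\ref{tab:pareto} is a three-alternative form of the profile of Xia and Conitzer. Column $A$ of Table~\ref{tab:three} combines that profile with the threat used in the first example of~\cite{BDT}.

\subsection{Our contribution}
Unless stated otherwise, tie-breaking is deterministic, and each result holds for both plurality and approval voting.

Our main result, Theorem~\ref{thm:main}, takes any distribution over the orders of $n\ge9$ voters. It gives an election in which the probability of electing the Condorcet winner is exponentially small in the number of alternatives, at a rate that does not depend on $n$. Consequently $O(n\log n)$ alternatives suffice to defeat all orders. In these elections the Condorcet winner has margin one or two. With many more alternatives, and $n$ divisible by five, it can have the support of $3n/5$ voters against every rival (Corollary~\ref{cor:all}). We can further arrange that in every order the elected alternative is Pareto dominated if one voter is disregarded (Theorem~\ref{thm:pareto}).

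The proof does not solve the $n!$ games. It uses the fact that splitting an alternative into clones never changes the SPE outcome, except for selecting one of the clones. We split the Condorcet winner repeatedly. An order in which it has lost stays lost, and a random split makes it lose in a fixed fraction of the other orders.

We also bound the least number of alternatives for which a Condorcet winner can lose in every order. It is either five or six (Proposition~\ref{prp:four} and Claim~\ref{clm:six}). For uniform tie-breaking we have only a three-voter example, and it needs just four alternatives (Claim~\ref{clm:uniform}).

\section{Model and Definitions}
An \emph{election} consists of $n$ voters, a finite set of alternatives, a strict ranking of the alternatives for each voter, and a tie-breaking order of the alternatives. All of these are common knowledge. A ballot is a set of alternatives, which we identify with its indicator vector. Under \emph{plurality} a ballot has at most one element, so abstention is allowed. Under \emph{approval} it is unrestricted.

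A \emph{procedure} is one of these two rules together with an order of the voters. There are $2\cdot n!$ procedures. Once a procedure is fixed, ``voter $t$'' means the voter in position $t$.

Let $W_t(s)$ be the SPE outcome when $t$ voters have voted and the vector of scores is $s$. Thus $W_n(s)$ is the first alternative in the tie-breaking order among those of highest score, and
\begin{equation}\label{eq:bi}
W_{t-1}(s)=\text{voter $t$'s favourite in }\{W_t(s+b): b\text{ a ballot}\}.
\end{equation}
The procedure \emph{elects} $W_0(0)$.

The \emph{margin} of $X$ over $Z$ is the number of voters who prefer $X$ to $Z$, minus the number who prefer $Z$ to $X$. A \emph{Condorcet winner} has a positive margin over every other alternative.

\begin{defn}
An election is an \emph{order-independent Condorcet winner paradox} for a rule if it has a Condorcet winner which that rule elects in no order of the voters.
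\end{defn}

\begin{defn}
An alternative is \emph{almost Pareto dominated} if there is another alternative that at least $n-1$ voters prefer to it.
\end{defn}

\begin{defn}
Let $X$ be an alternative of an election $E$, and let $Y$ be a non-empty set of new alternatives with a tie-breaking order of its own. A \emph{pattern} assigns a ranking of $Y$ to each voter. To \emph{clone $X$ into $Y$} with this pattern is to replace $X$, in each voter's ranking, by the members of $Y$, placed consecutively as the pattern prescribes. In the tie-breaking order, $X$ is likewise replaced by $Y$.
\end{defn}

In the tables, rankings are written from best to worst.

\section{The Condorcet Winner Paradox in Every Order}
Suppose that $\widehat E$ is obtained from $E$ by cloning $X$ into $Y$. Fix a procedure, and write $W$ and $\Wh$ for the SPE outcomes in the two elections. Let $\pi$ map the members of $Y$ to $X$ and fix all other alternatives. For a score vector $s$ of $\widehat E$, let $\pi s$ be the score vector of $E$ that gives $X$ the score $\max_{y\in Y}s_y$ and agrees with $s$ elsewhere.

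\begin{clm}\label{clm:clone}
For all $t$ and $s$ we have $\pi(\Wh_t(s))=W_t(\pi s)$. In particular, if $X$ is elected in $E$ then a member of $Y$ is elected in $\widehat E$, and otherwise the same alternative is elected in both.
\end{clm}
\begin{proof}
The map $\pi$ weakly preserves every voter's ranking and the tie-breaking order. It also maps the highest-scoring alternatives of $s$ onto those of $\pi s$. This proves the case $t=n$.

Next, observe that
\begin{equation}\label{eq:moves}
\{\pi(s+b): b\text{ a ballot of }\widehat E\}=\{\pi s+b': b'\text{ a ballot of }E\}.
\end{equation}
Given $b$, take $b'=b\setminus Y$, and add $X$ to it if $b$ contains a member of $Y$ whose score is highest within $Y$. Given $b'$, replace $X$, if it is present, by one such member. Neither operation enlarges the ballot, so \eqref{eq:moves} holds under both rules.

If the claim holds for $t$, then by \eqref{eq:moves} the outcomes available to voter $t$ at $s$ are mapped by $\pi$ onto those available to him at $\pi s$. His favourite in the first set is mapped to his favourite in the second, which proves the claim for $t-1$.
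\end{proof}

Assume now that the procedure elects $X$ in $E$. The choice among the clones need not resemble an ordinary vote on $Y$, since a voter may have to spend his ballot on keeping another alternative from winning. We describe this choice as follows.

A \emph{history} $h$ of $\widehat E$ is a sequence of ballots of the first $|h|$ voters. Write $s(h)$ for its score vector, and call $\Wh(h)=\Wh_{|h|}(s(h))$ its \emph{value}. The value depends on the pattern only through the rankings of the voters after position $|h|$. Call $h$ \emph{admissible} if
\[
W_{|h'|}(\pi s(h'))=X\quad\text{for every prefix $h'$ of $h$, including $h$ itself.}
\]
The empty history is admissible. The definition refers only to outcomes in $E$, so \emph{the set of admissible histories is the same for all patterns}.

\begin{clm}\label{clm:block}
Let $h$ be admissible, and suppose that voters $|h|+1,\dots,u$ rank $Y$ in the same way. Then $h$ has an admissible extension of length $u$, all such extensions have values in $Y$, and $\Wh(h)$ is the best of these values in the common ranking.
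\end{clm}
\begin{proof}
By Claim~\ref{clm:clone}, $\Wh(h)\in Y$, and an extension $hb$ is admissible exactly when $\Wh(hb)\in Y$. By \eqref{eq:bi}, $\Wh(h)$ is the next voter's favourite among all the values $\Wh(hb)$. Since it lies in $Y$, it is attained by an admissible extension and is his favourite among the values of those. Iterating proves the claim.
\end{proof}

We know little about the tree of admissible histories, but the next claim works for any such tree. Let $Y=\{A,B,C\}$, with any fixed tie-breaking order, and let $5q\le n$. Divide the first $5q$ voters into four consecutive blocks as in Table~\ref{tab:three}. Among these voters, the alternative that names a column has margin exactly $q$ over each of the other two.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
Block & Size & Column $A$ & Column $B$ & Column $C$\\ \hline
1 & $q$  & $C\ A\ B$ & $B\ A\ C$ & $B\ A\ C$\\
2 & $2q$ & $A\ C\ B$ & $A\ C\ B$ & $C\ A\ B$\\
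3 & $q$  & $C\ B\ A$ & $B\ A\ C$ & $C\ A\ B$\\
4 & $q$  & $B\ A\ C$ & $B\ A\ C$ & $B\ A\ C$
\end{tabular}
\caption{Three ways for the first $5q$ voters to rank the clones.}
\label{tab:three}
\end{table}

\begin{clm}\label{clm:three}
Fix arbitrary rankings of $Y$ for the last $n-5q$ voters. There is a $Z\in Y$ which is not elected when the first $5q$ voters rank $Y$ according to column $Z$.
\end{clm}
\begin{proof}
Write an admissible history of length $5q$ as $(x_1,x_2,x_3,x_4)$, where $x_i$ lists the ballots of block $i$. Its value $F(x_1,x_2,x_3,x_4)$ is the same for the three columns. All quantifiers below range over admissible extensions, and we apply Claim~\ref{clm:block} to each block.

Suppose that column $B$ elects $B$ and column $C$ elects $C$. In column $B$, block~2 ranks $B$ last, so
\begin{equation}\label{eq:B}
\exists x_1\ \forall x_2\ \exists x_3\ \exists x_4:\quad F(x_1,x_2,x_3,x_4)=B.
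\end{equation}
In column $C$, blocks 1 and 4 rank $C$ last, so
\begin{equation}\label{eq:C}
\forall x_1\ \exists x_2\ \exists x_3\ \forall x_4:\quad F(x_1,x_2,x_3,x_4)=C.
\end{equation}

Now use column $A$, and take $x_1$ from \eqref{eq:B}. Block~4 ranks $B$ first, so after every $x_2$ block~3 has a move of value $B$. As block~3 prefers $B$ to $A$, no $(x_1,x_2)$ has value $A$. By \eqref{eq:C}, after some $x_2$ block~3 has a move of value $C$. It ranks $C$ first, so this $(x_1,x_2)$ has value $C$. Block~2 prefers $C$ to $B$, hence $x_1$ has value $C$. Finally, block~1 ranks $C$ first. Thus column $A$ elects $C$.
\end{proof}

\begin{thm}\label{thm:main}
Let $q\ge1$ and $c_q=\frac13(5q+4)^{-5q}$. Let $n\ge5q$ have the same parity as $q$, and let $\mu$ be a probability distribution over the procedures for $n$ voters. For every $L\ge0$ there is an election with $n$ voters and $2L+1$ alternatives in which one alternative has margin $q$ over every other, and is elected with $\mu$-probability at most $(1-c_q)^L$.
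\end{thm}
\begin{proof}
We use induction on $L$, starting from the election with one alternative. Let $E$ be the election for $L$, and let $X$ be its Condorcet winner. We clone $X$ into $Y=\{A,B,C\}$ with a random pattern.

The six rankings of $Y$ form three pairs of mutually reversed rankings. Put $r=\lfloor(n-5q)/6\rfloor$. Fix a multiset $R$ that consists of $(n-5q)/2$ such pairs and contains every ranking at least $r$ times. Since $n-5q$ is even,
\begin{equation}\label{eq:r}
n\le 5q+6r+4\le(5q+4)(r+1).
\end{equation}
Choose $Z\in Y$ uniformly. Form a deck of $n$ cards from $R$ and the $5q$ rankings in column $Z$. Shuffle it and deal one card to each voter. This random pattern does not refer to any order of the voters.

The cards of $R$ contribute nothing to the margins, so $Z$ has margin $q$ over the other two clones. It inherits from $X$ the margin $q$ over all remaining alternatives. Hence $Z$ is the new Condorcet winner, whatever the deal.

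Fix a procedure. If it does not elect $X$ in $E$, then by Claim~\ref{clm:clone} it does not elect $Z$. Suppose that it elects $X$. Condition on $Z=z$ and reveal the cards in the order of voting. Let $D_z$ be the event that the first $5q$ cards match column $z$ position by position. As long as they have matched, the deck holds at least $r+1$ copies of the next required ranking. By \eqref{eq:r},
\[
\Pr[D_z\mid Z=z]\ge\Big(\frac{r+1}{n}\Big)^{5q}\ge 3c_q .
\]
Given $Z=z$ and $D_z$, the last $n-5q$ voters hold a uniformly random arrangement of $R$. This distribution is the same for all three values of $z$. Let $p_z$ be the probability, under this conditioning, that $z$ is not elected. Claim~\ref{clm:three} applies to every arrangement, so $p_A+p_B+p_C\ge1$. Therefore
\[
\Pr[Z\text{ is not elected}]\ge\sum_{z\in Y}\tfrac13\cdot3c_q\cdot p_z\ge c_q .
\]

It follows that the expected $\mu$-measure of the procedures that elect $Z$ is at most $(1-c_q)(1-c_q)^L$. Some choice of $Z$ and of the deal does at least as well as the expectation, and it gives the election for $L+1$.
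\end{proof}

\begin{cor}\label{cor:all}
In each statement below, one election serves for both plurality and approval voting.
\begin{enumerate}
\item[(a)] For $n=5$, $n=7$ and every $n\ge9$, there is an order-independent Condorcet winner paradox with $n$ voters and $O(n\log n)$ alternatives.
\item[(b)] For the same values of $n$ and every $0<\varepsilon<1/2$, there is an election with $n$ voters and $O(\log(1/\varepsilon))$ alternatives whose Condorcet winner is elected in at most an $\varepsilon$ fraction of the orders. The implied constant is absolute.
\item[(c)] For every $n$ divisible by five, there is an order-independent Condorcet winner paradox in which the Condorcet winner is preferred to each other alternative by $3n/5$ of the $n$ voters.
\end{enumerate}
\end{cor}
\begin{proof}
Let $\mu$ be uniform. For (a) and (b), take $q=1$ if $n$ is odd and $q=2$ if $n$ is even. If $L>\ln(2\cdot n!)/c_q$, then $(1-c_q)^L$ is smaller than the weight of a single procedure, which gives (a). If $L\ge\ln(2/\varepsilon)/c_q$, then $(1-c_q)^L\le\varepsilon/2$, which gives (b). For (c), take $q=n/5$ and again $L>\ln(2\cdot n!)/c_q$.
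\end{proof}

The constants are large, and we have not tried to reduce them. In (c) the proof uses $\exp(O(n\log n))$ alternatives.

\section{A Small Number of Alternatives}
We first show that at least five alternatives are needed. In particular, the Condorcet winner paradoxes with deterministic tie-breaking in~\cite{BDT} all disappear when the voters are suitably reordered.

\begin{prop}\label{prp:four}
If an election with at most four alternatives has a Condorcet winner, then some order of the voters elects it. The same order works for both rules and for every tie-breaking order.
\end{prop}
\begin{proof}
Let $A$ be the Condorcet winner and call $B,C,D$ its \emph{rivals}. The case of one alternative is trivial. With two or three, regard the missing rivals as symbols that everyone ranks last and that are never elected. For a voter $v$, let $U(v)$ be the set of rivals that he prefers to $A$.

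The \emph{lead} of a score vector is the score of $A$ minus the highest score of another alternative. The ballot $\{A\}$ raises the lead by one, and no ballot lowers it by more than one.

We build the order backwards, each time placing a voter in front of those already placed. Say that a rival is \emph{excluded at $k$} if it is not the SPE outcome of the game of the placed voters from any score vector of lead at least $k$. Before anyone is placed, all rivals are excluded at~$1$. Our aim is to end with all of them excluded at~$0$. Placing $v$ has two effects.
\begin{enumerate}
\item[(i)] A rival that was excluded at $k$ is now excluded at $k+1$.
\item[(ii)] Let $X\notin U(v)$ be a rival. If $X$ and all rivals that $v$ ranks below $X$ were excluded at $k$, then $X$ is now excluded at $k-1$. Indeed, from a lead of at least $k-1$, the ballot $\{A\}$ gives $v$ an outcome that he prefers to $X$.
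\end{enumerate}

Say that a group of voters has \emph{cost} $c$ if its members can be placed consecutively so that, whenever all rivals were excluded at $k$ beforehand, all are excluded at $k+c$ afterwards. A single voter has cost $1$, and he has cost $-1$ if $U(v)=\emptyset$. We need three more kinds of group. In checking them, we measure levels relative to $k$, and a triple lists the levels at which $B,C,D$ are excluded.

\emph{Two voters $u,v$ with disjoint $U(u),U(v)$ have cost $0$.} After $u$ is placed, the rivals in $U(u)$ are excluded at $1$ and the others at $-1$. After $v$ is placed, those in $U(v)$ are excluded at $0$ by (i), and the others at $0$ by (ii).

\emph{Three voters with the sets $\{B,C\},\{B,D\},\{C,D\}$ have cost $1$.} Each ranks the missing rival last. Placing them in this sequence gives $(1,1,-1)$, then $(2,0,0)$, then $(1,1,1)$.

\emph{Three voters with the sets $\{B\},\{C\},\{D\}$ have cost $-1$.} Exchanging the names $B$ and $D$ if necessary, assume that the $\{C\}$-voter ranks $D$ last. Placing them in this sequence gives $(1,-1,-1)$, then $(0,0,-2)$, then $(-1,-1,-1)$.

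We now partition the electorate. Each voter with $|U(v)|\in\{0,3\}$ forms a group by himself. Then, for as long as possible, remove triples of the two kinds above, and pairs of voters whose sets are a singleton and its complement in $\{B,C,D\}$. Every group formed so far contributes exactly minus its cost to the margin of $A$ over each rival.

Among the remaining voters, at most two different singletons and at most two different two-element sets occur, and no singleton occurs together with its complement. If some singleton occurs, let $\{X\}$ be a most frequent one. Otherwise let $X$ be a rival whose complement does not occur. In both cases every remaining two-element set contains $X$.

Match each voter who has a singleton other than $\{X\}$ with a distinct $\{X\}$-voter. These pairs have cost $0$ and contribute $0$ to the margin of $A$ over $X$. Every voter who is still left prefers $X$ to $A$. As a group by himself he has cost $1$ and contributes $-1$ to that margin.

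The total cost is therefore minus the margin of $A$ over $X$, so it is at most $-1$. After all the groups are placed, every rival is excluded at $0$. The vote starts with lead $0$, so $A$ is elected.
\end{proof}

\begin{clm}\label{clm:six}
For each of the two rules there is an order-independent Condorcet winner paradox with six alternatives and three voters.
\end{clm}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
$v_1$ & $B_1$ & $\boxed{C_1}$ & $A$ & $C_2$ & $D$ & $B_2$\\
$v_2$ & $B_2$ & $\boxed{C_2}$ & $A$ & $C_1$ & $D$ & $B_1$\\
$v_3$ & $\boxed{D}$ & $A$ & $C_2$ & $C_1$ & $B_2$ & $B_1$\\ \hline
Tie-breaking, plurality & $B_1$ & $B_2$ & $D$ & $C_1$ & $C_2$ & $A$\\
Tie-breaking, approval & $D$ & $C_1$ & $C_2$ & $B_1$ & $B_2$ & $A$
\end{tabular}
\caption{$A$ is a Condorcet winner. Whoever votes first can secure his boxed alternative.}
\label{tab:six}
\end{table}

\begin{proof}
In Table~\ref{tab:six}, each rival of $A$ is preferred to it by only one voter. Fix an order. Let $x$ be the boxed alternative of the first voter and $z$ the favourite of the last. The first voter prefers $x$ to $A$, so it is enough to show that he can secure $x$.

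Let $P$ be the set of alternatives that both other voters prefer to $x$. For $x=C_1$, $C_2$, $D$, this set is $\{A,C_2\}$, $\{A\}$, $\{A,C_1,C_2\}$, respectively. In both tie-breaking orders, $x$ precedes every member of $P$.

\emph{Plurality.} The first voter votes for $x$. Each of the others can then elect $x$, so the outcome is $x$ or some $y\in P$. Such a $y$ needs the votes of both. But after the second voter votes for $y$, the last voter can elect $z$, which precedes $x$ and $y$ in the tie-breaking order. Hence the outcome is $x$.

\emph{Approval.} The first voter casts $\{x\}$ if $z=D$, and $\{x,z\}$ otherwise. In the first case $z$ heads the tie-breaking order, and in the second it comes after $x$. In both, the second voter can elect $x$ by casting $\{x\}$. If his ballot does not leave $x$ as the only alternative with two votes, then the last voter can elect $z$. The second voter prefers $x$ to $z$, so he does leave $x$ in that position, and the last voter can then elect $x$ by abstaining. Again the outcome is $x$ or a member of $P$. A member of $P$ ends with at most two votes and so loses to $x$.
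\end{proof}

Proposition~\ref{prp:four} does not extend to the uniform tie-breaking of~\cite{BDT}. There the outcome is the \emph{winning set} of all highest-scoring alternatives. A voter compares two sets first by his favourite member of each, and if these coincide he prefers the smaller set. The remaining comparisons are settled by a further criterion, which we do not need.

\begin{clm}\label{clm:uniform}
Let there be three voters and four alternatives $A,X_1,X_2,X_3$, where $v_i$ ranks $X_i$ first and $A$ second. Under either rule with uniform tie-breaking, and in every order, the Condorcet winner $A$ is not in the winning set.
\end{clm}
\begin{proof}
The last two places of each ranking are arbitrary, so we may assume that the order is $v_1,v_2,v_3$. Call the highest-scoring alternatives after two ballots the \emph{leaders}. Let $Z$ be the favourite of $v_3$ among the alternatives at most one vote behind them. His best response gives $\{Z\}$ if $Z$ is a leader, and otherwise the leaders together with $Z$.

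Let $S$ be the ballot of $v_1$, and consider the reply $\{X_2\}$ of $v_2$. If $X_2\in S$, it gives a set of size at most two that contains $X_2$. If $X_2,X_3\notin S$, it gives $S\cup\{X_2,X_3\}$.

In particular, $S=\{X_1\}$ leads to a set of size at most three that contains $X_2$. This set is not $\{X_2\}$, because if $X_2$ is a leader then it has one vote and $Z=X_3$. So the set contains all the leaders, and $X_1$ is one of them. As $v_1$ does at least this well in equilibrium, the equilibrium winning set $T$ satisfies $X_1\in T$ and $|T|\le3$.

Let $S$ now be the equilibrium ballot of $v_1$, and suppose that $A\in T$. Then $X_2\notin S$, by the first reply above. Also, $T$ consists of the leaders and a non-leader $Z\in\{A,X_3\}$.

If $Z=A$, then $X_3$ is two votes behind. Thus $X_3\notin S$, and the second reply shows that $X_2\in T$. But the leaders have two votes and $X_2\notin S$, a contradiction.

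If $Z=X_3$, then $T=\{A,X_1,X_3\}$. Since $X_2\notin T$, we must have $X_3\in S$, so the leaders $A$ and $X_1$ have two votes each. Then $v_2$ would obtain the better set $\{A,X_3\}$ by casting $\{A\}$, again a contradiction.
\end{proof}

\section{Pareto-efficiency}
We return to deterministic tie-breaking. A chair who cannot obtain the Condorcet winner might still hope for an outcome that no overwhelming majority wishes to replace. This, too, can fail in every order.

\begin{thm}\label{thm:pareto}
For every $n\ge2$ there is an election with $n$ voters in which every procedure elects an almost Pareto dominated alternative. If $n$ is divisible by five, the election can also be required to have a Condorcet winner which is preferred to each other alternative by $3n/5$ voters and which no procedure elects.
\end{thm}
\begin{proof}
Suppose that a procedure elects $Z$, and that at least $n-1$ voters prefer $Z'$ to $Z$. By Claim~\ref{clm:clone}, after any cloning it elects a member of $\pi^{-1}(Z)$, and the same voters prefer every member of $\pi^{-1}(Z')$ to it. We may therefore start from any election and treat the procedures one at a time. It is enough to show that the alternative $X$ elected by a given procedure can be cloned so that this procedure elects an almost Pareto dominated alternative.

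For the second assertion we start from the election of Corollary~\ref{cor:all}(c). Only elected alternatives are cloned, so its Condorcet winner is never cloned, keeps its margins, and continues to lose.

Fix the procedure. First consider cloning $X$ into $\{G,H\}$, with ties broken in favour of $G$. Let $E_t$ be the resulting election when the first $t$ voters prefer $G$ and the others prefer $H$. Each $E_t$ elects $G$ or $H$. If $E_0$ elects $G$, or $E_n$ elects $H$, then the elected alternative is Pareto dominated and we are done. Otherwise there is a $t$ such that $E_{t-1}$ elects $H$ and $E_t$ elects $G$.

In that case clone $X$ into $\{A,B,C\}$ instead, with the tie-breaking order $C,A,B$, and consider the patterns in Table~\ref{tab:pareto}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
 & Pattern I & Pattern II & Pattern III\\ \hline
Voters before $t$ & $C\ A\ B$ & $C\ A\ B$ & $A\ C\ B$\\
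Voter $t$         & $C\ A\ B$ & $B\ A\ C$ & $C\ B\ A$\\
Voters after $t$  & $B\ A\ C$ & $B\ A\ C$ & $B\ A\ C$
\end{tabular}
\caption{Pattern III elects $C$, although only voter $t$ prefers $C$ to $A$.}
\label{tab:pareto}
\end{table}

The election with Pattern~I arises from $E_t$ by renaming $G$ as $C$ and cloning $H$ into $\{A,B\}$. By Claim~\ref{clm:clone} it elects $C$. The election with Pattern~II arises from $E_{t-1}$ by renaming $H$ as $B$ and cloning $G$ into $\{C,A\}$. Hence it elects $B$.

Consider the admissible histories for the cloning of $X$ into $\{A,B,C\}$. Write one of length $t$ as $(x,b)$, where $b$ is the ballot of voter $t$. Its value $F(x,b)$ is the same for the three patterns. We apply Claim~\ref{clm:block}. Pattern~I shows that $F(x,b)=C$ for some admissible $(x,b)$. In Pattern~II the voters before $t$ rank $B$ last, so every admissible $x$ has an admissible extension with $F(x,b)=B$.

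Under Pattern~III, voter $t$ can therefore obtain $B$ after every admissible $x$, and no such $x$ has value $A$. After some admissible $x$ he can obtain $C$, which he ranks first. The voters before him, if there are any, prefer $C$ to $B$. Thus $C$ is elected, and all voters except $t$ prefer $A$ to it.
\end{proof}

Several questions remain. We do not know whether five alternatives allow an order-independent Condorcet winner paradox, or whether a bounded number of alternatives allows one for arbitrarily large $n$. Nor do we know whether, in large electorates, every order can elect a Condorcet loser or a Pareto dominated alternative. Finally, Claim~\ref{clm:clone} relies on deterministic tie-breaking, and the analogue of Theorem~\ref{thm:main} for uniform tie-breaking is left open.

\begin{thebibliography}{9}
\bibitem{BDT} Babichenko, Y., Dean, O., Tennenholtz, M.: Paradoxes in sequential voting. arXiv:1807.03979 (2018)
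\bibitem{BG} Barber\`a, S., Gerber, A.: Sequential voting and agenda manipulation. Theoretical Economics 12, 211--247 (2017)
\bibitem{DE} Desmedt, Y., Elkind, E.: Equilibria of plurality voting with abstentions. Proceedings of the 11th ACM Conference on Electronic Commerce (EC '10), 347--356 (2010)
\bibitem{E} Elkind, E.: Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots. arXiv:2609.24292 (2026)
\bibitem{GHD} Gonz\'alez-D\'iaz, J., Herold, F., Dom\'inguez, D.: Strategic sequential voting. BERG Working Paper 113, University of Bamberg (2016)
\bibitem{T} Tideman, T.N.: Independence of clones as a criterion for voting rules. Social Choice and Welfare 4, 185--206 (1987)
\bibitem{XC} Xia, L., Conitzer, V.: Stackelberg voting games: computational aspects and paradoxes. Proceedings of the 24th AAAI Conference on Artificial Intelligence (AAAI '10), 921--926 (2010)
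\end{thebibliography}

\end{document}
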